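\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}[1]{\mathbb P\left[#1\right]}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\HH}{\ensuremath{\mathbf{(H)}}}
\newcommand{\HO}{\ensuremath{\mathbf{(H_0)}}}

\title{Coupling in the multi-server queue with patience of full support:\\ a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the FCFS queue with $S$ servers and impatient customers, under an integrable stationary ergodic input. The inter-arrival and service times are positive and otherwise arbitrary. Each patience time is assumed to have full support given the arrivals, the services and the earlier patience times, as is the case for independent exponential patience. We prove that the workload recursion has exactly one stationary solution on the Palm space, unless the service times have a lattice span $\alpha$ and the arrival process contains $m>S$ bi-infinite arithmetic progressions of step $\alpha$. Outside this case, the initially empty system couples with the solution in finite time. In the exceptional case, the weak solutions are carried by exactly $\binom mS$ trajectories. For non-lattice service times, it is enough that the patience can be arbitrarily short and arbitrarily long, and no other IID patience law ensures coupling for every such input.
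\end{abstract}

\section{Introduction}

Since Loynes \cite{Loy}, a basic aim of queueing theory has been to construct the steady state of a system from its input, path by path, without independence assumptions. This amounts to solving a fixed point equation $W\circ\theta=\varphi(W)$ on the Palm space of the input \cite{BB,BFL}. For the single-server queue the answer is complete. Two features are known to spoil it. With several servers, the equation may have many solutions, even when the load is subcritical. When customers can be lost, the map $\varphi$ is not monotonic, and the equation may have no solution. See \cite[Chapter 2]{BB} for both phenomena.

The queue with $S$ servers and impatient customers has both features. Its stability was first studied for independent input in \cite{BH,BBH}, and ergodicity results for many servers with renewal arrivals and IID service and patience times are given in \cite{KR}. The stationary ergodic case was taken up by Moyal, for one server in \cite{M08,M15} and for several servers in \cite{M17}, which is our starting point. That paper obtains a unique solution when a monotonic upper bound of the workload satisfies a renovation condition, and also for GI/GI/$S$+GI queues in which a service time can be shorter than an inter-arrival time. It obtains a solution on an extended space when inter-arrival and service times lie in a common lattice. The conditions for uniqueness are only sufficient. They all fail if the smallest possible service time exceeds $S$ times the largest possible inter-arrival time.

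\medskip

Here we solve the equation completely when the patience has full conditional support, with no structural assumption on arrivals and services. This covers the G/G/$S$+M queue, and it allows the patience of a customer to depend on her service time. There turns out to be a single obstruction, and it is arithmetic. Suppose that the service times have lattice span $\alpha$, and call a \emph{track} any progression $y+\alpha\Z$ made entirely of arrival epochs. A server working on a track always finds a new customer at the instant it becomes free. Let $m$ be the number of tracks, with $m=0$ for non-lattice service times. Under our assumption on the patience, we show that:
\begin{itemize}
\item there is exactly one solution if and only if $m\le S$, and the initially empty system then couples with it (Theorem \ref{thm:main});
\item if $m>S$, each choice of $S$ tracks carries exactly one steady trajectory, and these describe all weak solutions (Theorem \ref{thm:weak}).
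\end{itemize}
For non-lattice service times we only use that the patience can be very short and very long. For IID patience this weaker assumption is optimal (Theorem \ref{thm:sharp}). Our assumptions exclude loss systems and bounded patience, so our results do not contain those of \cite{M17}.

Periodicity in overloaded queues with deterministic service was studied by Liu and Whitt \cite{LW}, whose fluid model has uncountably many periodic steady states. Theorem \ref{thm:weak} identifies when the stochastic system itself keeps such a memory of its initial state. Single-server queues without impatience, with one dependent and one IID input sequence, are treated as Markov chains in a random environment in \cite{LR1,LR2}, through drift and minorization conditions.

\medskip

Our method is to freeze the arrivals and services and to regard the patience times as controls, in the spirit of the control models of \cite[Chapter 7]{MT}. We build finite control sequences that merge a whole continuum of initial states. They give renovating events in the sense of Borovkov and Foss \cite{Bor,BF}, and we conclude by taking backward images of sets, as in \cite{Lis,M15}. The work lies in constructing the controls. If the queue without impatience is stable, we approach its minimal solution from below and then switch to short patience. Otherwise we build a large backlog, which gives us time to select customers by their service times. In the non-lattice case, we use this to make all servers finish between the same two arrivals. In the lattice case, we merge the states by sweeping the circle $\R/\alpha\Z$.

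\section{Preliminary}

\subsection{Main notation}

For $u\in\R^S$, we write $\bar u$ for its non-decreasing rearrangement, and we call $u$ \emph{ordered} if $u=\bar u$. We write $u\prec v$ if $u(j)\le v(j)$ for all $j$. For a real number $t$, the operations $u+t$, $u\vee t$ and $u^+=u\vee0$ act on each coordinate. We set $\mathbf e_1=(1,0,\dots,0)$, $\mathbf 0=(0,\dots,0)$ and $\N=\{0,1,\dots\}$.

\subsection{Stochastic recursive sequences}

Let $\mathscr Q=(\Omega,\mathscr F,\mathbb P,\theta)$ be a probability space with an invertible, measure-preserving and ergodic shift, and let $\varphi$ be a random map on a state space. The recursion started from $u$ is
\[W^{[u]}_0=u,\qquad W^{[u]}_{n+1}=(\varphi\circ\theta^n)\bigl(W^{[u]}_n\bigr).\]
A \emph{solution} is a finite random variable $W$ on $\mathscr Q$ such that
\begin{equation}\label{eq:stat}
W\circ\theta=\varphi(W)\quad\text{a.s.}
\end{equation}
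A \emph{weak solution} is a finite random variable satisfying \eqref{eq:stat} on a stationary extension of $\mathscr Q$. The extension need not be ergodic, and solutions of either kind may depend on the future of the input.

The sequence $\{W^{[u]}_n\}$ \emph{couples} with $W$ if $W_n^{[u]}=W\circ\theta^n$ for all large $n$. There is \emph{strong backward coupling} if $W^{[u]}_n\circ\theta^{-n}=W$ for all large $n$.

\section{FCFS system with $S$ servers and random patience}

\subsection{The model}

Fix $S\ge1$. Customer $n\in\Z$ arrives at time $T_n$, with service time $\sigma_n$ and patience $D_n$. We set $T_0=0$, $\tau_n=T_{n+1}-T_n$ and $\cT=\{T_n:n\in\Z\}$. Customers enter service in their order of arrival. Customer $n$ is served in full if her service can start by her \emph{deadline} $T_n+D_n$, and is lost otherwise.

Throughout, the sequence $(\tau_n,\sigma_n,D_n)_{n\in\Z}$ is stationary and ergodic, and $\mathscr Q$ is its canonical space. The variables $(\tau,\sigma,D)=(\tau_0,\sigma_0,D_0)$ are integrable, with $\tau>0$, $\sigma>0$ and $D\ge0$.

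We call $(\tau_n,\sigma_n)_{n\in\Z}$ the \emph{environment}. Let $\mathscr F_0$ be the completed $\sigma$-field generated by the environment and by $(D_n)_{n<0}$. We use the following assumptions.
\begin{itemize}
\item[\HH] For every non-empty open interval $I\subset(0,\infty)$, $\pr{D\in I\mid\mathscr F_0}>0$ a.s.
\item[\HO] For every $c>0$, $\pr{D<c\mid\mathscr F_0}>0$ and $\pr{D>c\mid\mathscr F_0}>0$ a.s.
\end{itemize}
The first implies the second. If the $D_n$ are IID and independent of the environment, then \HH{} says that the support of $D$ is $\R_+$, and \HO{} says that this support contains $0$ and is unbounded.

\subsection{Workload vector}

Let $W_n$ be the ordered vector of the workloads of the servers just before $T_n$, counting only the customers who will be served. As shown in \cite[Section 3.2]{M17}, this sequence is driven by the map
\[\varphi(u)=\Bigl[\,\overline{u+\sigma\ind_{\{u(1)\le D\}}\mathbf e_1}-\tau\Bigr]^+\]
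on the ordered vectors of $\R_+^S$. From now on, \eqref{eq:stat} refers to this map.

\section{Stability results}

\subsection{Preliminary}

We say that $\sigma$ is \emph{lattice} if $\sigma\in\alpha\N$ a.s.\ for some $\alpha>0$. In that case $\alpha$ denotes the largest such number, the \emph{span}. A \emph{track} is a set of the form $y+\alpha\Z$ that is contained in $\cT$. Let $m$ be the number of tracks, and set $m=0$ if $\sigma$ is non-lattice. For example, the superposition of $k$ distinct periodic streams of period $\alpha$ with any other stream has at least $k$ tracks.

Each track meets $[0,\alpha)$, so $m$ is finite. It is $\theta$-invariant, hence a.s.\ constant. Each track brings at least $\alpha$ units of work per period $\alpha$, so Birkhoff's theorem gives
\begin{equation}\label{eq:load}
\E\sigma\ge m\,\E\tau .
\end{equation}

\subsection{Main results}

\begin{theorem}\label{thm:main}
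Assume \HH. Equation \eqref{eq:stat} has exactly one solution if and only if $m\le S$. In that case, the solution $W$ has the following properties.
\begin{itemize}
\item[(i)] Every weak solution is a.s.\ equal to $W$.
\item[(ii)] The sequence $\{W_n^{[\mathbf 0]}\}$ a.s.\ couples with $W$. If $m=0$, there is also strong backward coupling.
\item[(iii)] If $\E\sigma>S\,\E\tau$, or if $\pr{\sigma\in\cT}=0$, then a.s.\ the sequences $\{W^{[u]}_n\}$ couple with $W$ for all $u$.
\item[(iv)] If $\sigma$ is non-lattice and $\E\sigma>S\,\E\tau$, then $\pr{W=\mathbf 0}>0$.
\end{itemize}
If $\sigma$ is non-lattice, or if $\E\sigma<S\,\E\tau$, then $m\le S$, and existence, uniqueness and (i)--(iv) hold under \HO{} alone.
\end{theorem}

By (ii), the proportion of lost customers in the initially empty system converges a.s.\ to $\pr{W(1)>D}$. Assertion (iv) holds however long the service times are compared with the inter-arrival times.

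\paragraph{Weak stability.}
If $O$ is a set of tracks of $\omega$, then translating them by $-\tau$ gives a set $O-\tau$ of tracks of $\theta\omega$.

\begin{theorem}\label{thm:weak}
Assume \HH{} and $m>S$. To almost every input and each of the $\binom mS$ sets $O$ of $S$ tracks, one can measurably associate a vector $W^O$, with one coordinate on each track of $O$, such that:
\begin{itemize}
\item[(i)] $\varphi[\omega]\bigl(W^O[\omega]\bigr)=W^{O-\tau}[\theta\omega]$.
\item[(ii)] The weak solutions of \eqref{eq:stat} are exactly the variables $W^O$, where $O$ is a random set of $S$ tracks, defined on a stationary extension, with $O\circ\theta=O-\tau$. In particular, choosing $O$ uniformly given the input yields a weak solution.
\item[(iii)] Almost surely, for every $u$ there is a set $O$ such that $W_n^{[u]}[\omega]=W^{O-T_n}[\theta^n\omega]$ for all large $n$.
\end{itemize}
\end{theorem}

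\paragraph{Independent case.}
For renewal arrivals the condition $m\le S$ is explicit. The service times may still be dependent.

\begin{corollary}\label{cor:GI}
Assume \HH, and that the $\tau_n$ are IID. Then \eqref{eq:stat} has exactly one solution, except when $\tau$ is constant, $\sigma$ is lattice and $\alpha/\tau$ is an integer larger than $S$.
\end{corollary}

The last result shows that \HO{} cannot be weakened for IID patience.

\begin{theorem}\label{thm:sharp}
Fix $S$ and a law $F$ on $\R_+$ with finite mean. Let the $D_n$ be IID with law $F$ and independent of the environment. The following are equivalent.
\begin{itemize}
\item[(a)] The support of $F$ contains $0$ and is unbounded.
\item[(b)] For every stationary ergodic environment with $\tau,\sigma$ positive and integrable and $\sigma$ non-lattice, the sequence $\{W^{[\mathbf 0]}_n\}$ a.s.\ couples with a solution of \eqref{eq:stat}.
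\end{itemize}
\end{theorem}

\section{Proofs}

\subsection{Positions and plans}

We work in absolute time, replacing $W_n$ by $x_n=W_n+T_n$. A \emph{state} at step $n$ is an ordered vector $x$ with $x(1)\ge T_n$, and its coordinates are called \emph{positions}. The state is \emph{empty} if all positions equal $T_n$. For $b\in\{0,1\}$, set
\[\Psi^b_n(x)=\overline{x+b\sigma_n\mathbf e_1}\vee T_{n+1}.\]
A \emph{trajectory} satisfies $x_{n+1}=\Psi_n^{b_n}(x_n)$, with \emph{decision} $b_n=\ind_{\{x_n(1)\le T_n+D_n\}}$. The maps $\Psi_n^b$ are continuous, and for $c\ge0$,
\begin{equation}\label{eq:mono}
x\prec y+c\ \text{ and }\ b\le b'\quad\Longrightarrow\quad\Psi^b_n(x)\prec\Psi_n^{b'}(y)+c .
\end{equation}
When we follow individual servers, a served customer goes to a server with the lowest position, ties being broken arbitrarily. The amount by which the operation $\vee\,T_{n+1}$ raises a position is \emph{idle time} for that server.

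As in \cite{M08,M17}, we use the bound
\[Z_n=T_n\vee\sup_{k<n}\,(T_k+D_k+\sigma_k),\]
which is a.s.\ finite by integrability. Let $\cB_n$ be the set of states at step $n$ with $x(S)\le Z_n$. Every trajectory satisfies $x_n(S)\le x_k(S)\vee Z_n$ for $k\le n$. Hence every trajectory eventually enters the sets $\cB_n$, and then stays in them. For a weak solution, $x_k(S)\to-\infty$ in probability as $k\to-\infty$, so $x_n\in\cB_n$ a.s.\ for all $n$. We fix $z>0$ with $\pr{Z_0\le z}>0$, and we let $\cK$ be the set of states at step $0$ with $x(S)\le z$.

\medskip

Fix the environment. A \emph{plan} from step $k$ to step $n$ is a list of intervals $I_k,\dots,I_{n-1}$, each of the form $[0,c)$, $(c,\infty)$ or $(c,c')$ with rational $0<c<c'$. It is \emph{simple} if the third form does not occur. To apply a plan to a bounded set of states is to consider all trajectories starting in that set, for all choices of $D_i\in I_i$. The set of final states is again bounded, so plans can be concatenated. A plan \emph{merges} a set if, for each such choice of the $D_i$, all these trajectories end in the same state.

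A plan \emph{accepts} customer $i$ if $I_i=(c,\infty)$ with $c$ larger than all current values of $x_i(1)-T_i$. It \emph{rejects} her if $I_i=[0,c)$ with $c$ smaller than all these values. Accepting is always possible. Rejecting is possible when these values are bounded away from $0$.

\begin{lemma}\label{lem:plan}
Consider a property of plans starting at step $0$ that depends only on the environment. Suppose that for almost every environment some plan has it. Assume \HH, or only \HO{} if that plan can be taken simple. Then there is a deterministic plan $\pi=(I_0,\dots,I_{N-1})$ such that
\[\mathcal A=\{\pi\text{ has the property}\}\cap\{Z_0\le z\}\cap\{D_i\in I_i,\ 0\le i<N\}\]
has positive probability. In particular, a.s.\ $\theta^n\omega\in\mathcal A$ for infinitely many $n>0$ and infinitely many $n<0$.
\end{lemma}

For each property used below, the set of environments where a given plan fails is a projection of a Borel set, and so is measurable after completion.

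\begin{proof}
There are countably many plans, so for one of them the first two events have an intersection of positive probability. This intersection belongs to $\mathscr F_0$. By the assumption and stationarity, the probability stays positive when we intersect successively with $\{D_0\in I_0\},\dots,\{D_{N-1}\in I_{N-1}\}$. The last claim follows from ergodicity.
\end{proof}

\begin{lemma}\label{lem:renov}
For $n\in\Z$, let $\cY_n$ be a set of states at step $n$ that depends only on the environment, with $\cY_n-T_n=\cY_0\circ\theta^n$ and $\cY_n\cap\cB_n\neq\emptyset$. Suppose that a trajectory that enters these sets stays in them, and that for almost every environment some plan merges $\cY_0\cap\cK$. Assume \HH, or only \HO{} if that plan is simple. Then a.s.:
\begin{itemize}
\item[(i)] there is exactly one trajectory $(X_n)_{n\in\Z}$ with $X_n\in\cY_n\cap\cB_n$ for all $n$;
\item[(ii)] for each $n$ and all sufficiently negative $k$, every trajectory started in $\cY_k\cap\cB_k$ equals $X_n$ at step $n$;
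\item[(iii)] every trajectory that enters the sets $\cY_n$ eventually agrees with $X$.
\end{itemize}
The same holds for each member of a finite family of such sequences that is permuted by the shift, provided that a single plan merges each member.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:plan}, there are arbitrarily large positive and negative $k$ such that all trajectories started in $\cY_k\cap\cB_k$ agree at step $k+N$. The images at step $n$ of the sets $\cY_k\cap\cB_k$ are non-empty and decrease as $k\to-\infty$. They are therefore eventually equal to a single point $X_n$, which gives (i) and (ii). The large positive values of $k$ give (iii). The argument is identical for a finite family.
\end{proof}

For a single sequence $(\cY_n)$, the uniqueness in (i) gives $X_n-T_n=X_0\circ\theta^n$, so $X_0$ is a solution of \eqref{eq:stat}. Its measurability follows from (ii), since in each application $\cY_k\cap\cB_k$ contains an explicit state.

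\subsection{The queue without impatience}

Let $L^k_n$, $n\ge k$, be the states obtained from the empty state at step $k$ when every customer is served. By \eqref{eq:mono}, $L_n^k$ increases to a possibly infinite limit $M_n$ as $k\to-\infty$. This is Loynes's scheme for the recursion of Kiefer and Wolfowitz \cite{KW}. We need the following version of their bound on the spread of the workloads.

\begin{lemma}\label{lem:spread}
There is a finite stationary sequence $(V_n)$ such that $L^k_n(S)-L_n^k(1)\le V_n$ for all $k\le n$.
\end{lemma}

\begin{proof}
Write $\ell_i=L_i^k(1)$. This is the time at which customer $i$ starts service, and it is non-decreasing in $i$. If $L^k_n(S)>T_n$, then $L^k_n(S)=\ell_i+\sigma_i$ for some $i<n$. The customers $l$ with $i<l<n$ start in $[\ell_i,\ell_n]$, and on each server all but the last of them also finish in that interval. Hence
\[\sum_{i<l<n}\sigma_l\le S(\ell_n-\ell_i)+S\max_{i<l<n}\sigma_l,\]
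where an empty maximum is $0$. We may therefore take
\[V_n=\sup_{i<n}\Bigl(\sigma_i+\max_{i<l<n}\sigma_l-\frac1S\sum_{i<l<n}\sigma_l\Bigr),\]
which is finite because $0<\E\sigma<\infty$.
\end{proof}

So the coordinates of $M_0$ are all finite or all infinite. The event that they are finite is $\theta$-contracting, and thus has probability $0$ or $1$. We speak of the \emph{finite case} and the \emph{infinite case}.

If $\E\sigma<S\,\E\tau$, we are in the finite case \cite[Section 2.3]{BB}. If $\E\sigma>S\,\E\tau$, we are in the infinite case, since the coordinates of $L^k_0$ add up to at least $ST_k+\sum_{k\le i<0}\sigma_i$. By \eqref{eq:load}, it follows that $m\le S$ in the finite case.

The next lemma describes the effect of a run of short patience times.

\begin{lemma}\label{lem:short}
Let $\delta\ge0$ and $k<n$. Consider a trajectory with $x_k(S)<T_n$, in which every served customer among $k,\dots,n-1$ waits at most $\delta$. Then:
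\begin{itemize}
\item[(i)] each position of $x_n$ equals $T_n$, or lies in $[T_i+\sigma_i,T_i+\sigma_i+\delta]$ for some $k\le i<n$;
\item[(ii)] $x_n\prec L_n^k+\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
A position above $T_n$ is the completion time of one of the customers $k,\dots,n-1$, and different servers correspond to different customers. This proves (i). It also shows that, for $t\ge T_n$, at most
\[\nu(t)=S\wedge\#\{k\le i<n:\ T_i+\sigma_i>t\}\]
positions of $x_n$ exceed $t+\delta$. Along $L^k$, the number of positions above $t$ never decreases. It increases at each customer with $T_i+\sigma_i>t$, unless it already equals $S$. So at least $\nu(t)$ positions of $L_n^k$ exceed $t$. Taking $t=L^k_n(j)$ gives $x_n(j)\le L_n^k(j)+\delta$.
\end{proof}

\subsection{The finite case}

\begin{proposition}\label{prop:finite}
In the finite case and under \HO, equation \eqref{eq:stat} has a solution $W$, and every weak solution equals $W$. The sequence $\{W_n^{[\mathbf 0]}\}$ couples with $W$, and there is strong backward coupling. If $\pr{\sigma\in\cT}=0$, then a.s.\ all trajectories couple with $W$.
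\end{proposition}

\begin{proof}
By continuity, $M_{n+1}=\Psi_n^1(M_n)$. Let $\cY_n$ be the set of states $x\prec M_n$ at step $n$. These sets contain the empty states, and by \eqref{eq:mono} a trajectory that enters them stays in them. We construct a simple plan that merges $\cY_0$.

For a given $n$, let $n'$ be the first step with $T_{n'}>M_n(S)$. Let $(y_i)_{n\le i\le n'}$ be the trajectory from $y_n=M_n$ in which all patience times are zero. Let $2\varepsilon_n$ be the minimum of $1$ and of the positive numbers among $y_i(1)-T_i$, $n\le i<n'$.

Take a state $x_n$ with $M_n-\varepsilon_n\prec x_n\prec M_n$, and patience times $D_i<\varepsilon_n$. We claim that $x$ and $y$ take the same decisions up to step $n'$. As long as they do, \eqref{eq:mono} gives $y_i-\varepsilon_n\prec x_i\prec y_i$. If $y_i(1)=T_i$, then $x_i(1)=T_i$, and customer $i$ is served at once in both. Otherwise $x_i(1)\ge T_i+\varepsilon_n$, and she is lost in both. This proves the claim. In both trajectories, the positions above $T_{n'}$ at step $n'$ are the numbers $T_i+\sigma_i>T_{n'}$, where $i$ runs over the served customers among $n,\dots,n'-1$. Hence $x_{n'}=y_{n'}$.

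The sequence $(\varepsilon_n)$ is positive and stationary, so
\[\pr{M_n-\varepsilon_n\prec L_n^0}=\pr{M_0-\varepsilon_0\prec L_0^{-n}}\longrightarrow1 .\]
Thus a.s.\ some $n\ge0$ satisfies $M_n-\varepsilon_n\prec L_n^0$. Accept customers $0,\dots,n-1$, which places every trajectory from $\cY_0$ between $L_n^0$ and $M_n$. Then impose $D_i<\varepsilon_n$ until step $n'$. This merges $\cY_0$. Lemma \ref{lem:renov} gives the solution $W$, and both kinds of coupling from the empty state.

\smallskip

Now let $x$ be the trajectory of a weak solution, and set $e_n=\max_j\,(x_n(j)-M_n(j))^+$. This sequence is stationary, and non-increasing by \eqref{eq:mono}, so it does not depend on $n$. Fix a rational $\delta>0$. By Lemma \ref{lem:short}(ii), imposing $D_i<\delta$ until a step $n$ with $T_n>z$ brings all of $\cK$ below $M_n+\delta$. Lemma \ref{lem:plan} then shows that a.s.\ $e_n\le\delta$ for some $n$. Hence $e_n=0$ for all $n$, and the weak solution equals $W$ by Lemma \ref{lem:renov}(i).

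\smallskip

Finally, suppose that $\pr{\sigma\in\cT}=0$, so that a.s.\ no $T_i+\sigma_i$ belongs to $\cT$. Choose $n_1$ with $T_{n_1}>z$, and $n_2>n_1$ with $T_{n_2}>T_i+\sigma_i+1$ for $0\le i<n_1$. Let $\delta\in(0,1)$ be a rational smaller than the distance from $T_i+\sigma_i$ to $\cT$ for all $0\le i<n_2$. Start from $\cK$ and impose $D_i<\delta$ for these $i$.

By Lemma \ref{lem:short}(i), for $n_1\le i<n_2$ the number $x_i(1)-T_i$ is either $0$ or larger than $\delta$. So these customers are served at once or lost. Since $x_{n_1}(S)<T_{n_2}$, Lemma \ref{lem:short}(ii), with $0$ in place of $\delta$, gives $x_{n_2}\prec M_{n_2}$. By Lemma \ref{lem:plan}, every trajectory enters the sets $\cY_n$, and Lemma \ref{lem:renov}(iii) applies.
\end{proof}

\subsection{The infinite case: selecting customers}

Let $A_0$ be a countable dense subset of the set of positive points of the support of $\sigma$. A \emph{request} is a triple $r=(A,\eta,q)$, where $A\subset A_0$ is finite, $\eta>0$ is rational and $q\ge1$ is an integer. Let $U_n^r$ be the first epoch $T_{n'}$ such that the customers $n,\dots,n'-1$ can be cut into $q$ consecutive blocks, each of which contains, for every $a\in A$, a customer with $|\sigma_i-a|<\eta$. By ergodicity, $U_n^r$ is a.s.\ finite.

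Suppose that all positions at step $n$ exceed $U_n^r+1$. Then until time $U_n^r$ no server idles and any customer can be rejected. We can therefore \emph{select} up to $q$ customers, one after another, with service times within $\eta$ of prescribed elements of $A$, and reject all the others.

The next lemma produces this situation at a prescribed distance before a target. Call $\Gamma\subset\R$ \emph{regular} if the distances between its points are bounded away from $0$ and $\liminf_{t\to\infty}\#(\Gamma\cap[0,t])/t>0$.

\begin{lemma}\label{lem:backlog}
In the infinite case, the following holds for almost every environment. Let $\cX$ be a bounded set of states at a step $k$, and let $\Gamma$ be regular. Then there is $R>0$ with this property. For every $K>0$ and every request $r$, there exist $n\ge k$ and $\gamma\in\Gamma$ such that, after customers $k,\dots,n-1$ are accepted, all positions of all trajectories from $\cX$ lie in $[\gamma-K-R,\gamma-K+R]$ and exceed $U_n^r+1$.
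\end{lemma}

\begin{proof}
Let $e=\sup_{x\in\cX}x(S)-T_k$. While all customers are accepted, $L^k_n\prec x_n\prec L^k_n+e$. Set $\ell_n=L^k_n(1)$. Then $\ell_n\ge T_n$ and $0\le\ell_{n+1}-\ell_n\le\tau_n+\sigma_n$.

Let $\varepsilon>0$ be a rational lower bound for the distances between points of $\Gamma$. The interval $J_n=[\ell_n,\ell_{n+1})$ contains at most $Y_n=1+(\tau_n+\sigma_n)/\varepsilon$ points of $\Gamma-K$. The intervals $J_k,\dots,J_{N-1}$ cover $[T_k,T_N)$. So there is $\beta>0$, not depending on $K$, such that they contain at least $3\beta N$ points of $\Gamma-K$ for all large $N$.

Choose an integer $R_0$ such that
\[\E\bigl[Y_0\ind_{\{V_0\vee(\tau+\sigma)>R_0\}}\bigr]<\beta,\]
and put $R=R_0+e$. Given $r$, use $L_0^{-p}(1)\uparrow\infty$ to choose $p$ such that
\[\E\bigl[Y_0\ind_{\{L_0^{-p}(1)\le U_0^r+1\}}\bigr]<\beta .\]
Birkhoff's theorem holds simultaneously for the countably many variables of these two forms. For large $N$, the indices $n<N$ at which one of the two shifted events occurs thus account for fewer than $2\beta N$ points. Hence there exist $n\ge k+p$ and $\gamma\in\Gamma$ with
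\[\gamma-K\in J_n,\qquad V_n\vee(\tau_n+\sigma_n)\le R_0,\qquad\ell_n\ge L_n^{n-p}(1)>U_n^r+1 .\]
Then $\gamma-K-R_0\le\ell_n\le\gamma-K$, and by Lemma \ref{lem:spread} all positions lie in $[\ell_n,\ell_n+R]$.
\end{proof}

\begin{proposition}\label{prop:nonlattice}
In the infinite case with $\sigma$ non-lattice, for almost every environment there is a simple plan that leads every trajectory from $\cK$ to the empty state.
\end{proposition}

\begin{proof}
Choose $\varepsilon>0$ with $\pr{\tau>\varepsilon}>0$. The set $\Gamma=\{T_j:\tau_j>\varepsilon\}$ is a.s.\ regular. Our plan only accepts or rejects, so all trajectories take the same decisions. Let $x$ be the one that starts empty. By \eqref{eq:mono}, all the others stay between $x$ and $x+e$, where initially $e=z$. We describe a stage that ends with $x$ empty and replaces $e$ by $(e-\varepsilon/2)^+$. Finitely many stages then prove the result.

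Let $R$ be given by Lemma \ref{lem:backlog} for the current set of states. The set $A_0$ generates a dense subgroup of $\R$, so two finite sums $s'<s$ of its elements differ by less than $\varepsilon/4$. The sums $is+(l-i)s'$, $0\le i\le l$, then meet every open interval of length $\varepsilon/4$ far enough to the right. We can thus choose $K>R$ such that each $u\in[-K-R,-K+R]$ admits a finite list of elements of $A_0$ whose sum, added to $u$, lies in $(\varepsilon/8,3\varepsilon/8)$. By compactness, finitely many lists suffice. Let $A$ be the set of their entries, and let $p$ bound their lengths.

Apply Lemma \ref{lem:backlog} with this $K$ and a request $(A,\eta,Sp)$, where $p\eta<\varepsilon/8$. At the resulting step $n$, give each server of $x$, at position $\gamma+u$ say, a list suited to $u$. As long as the lowest position of $x$ is at most $\gamma$, select and accept a customer who matches the next unused entry in the list of the corresponding server.

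No position of $x$ reaches $\gamma+\varepsilon/2$ in this process, and a server that has used up its list is above $\gamma$. So after at most $Sp$ selections, all positions of $x$ lie in $(\gamma,\gamma+\varepsilon/2)$. This happens by time $U_n^r<\gamma$.

Write $\gamma=T_j$, and reject all remaining customers up to and including $j$. Since $T_{j+1}>\gamma+\varepsilon$, the state $x_{j+1}$ is empty. The positions of the other trajectories are at most
\[T_{j+1}\vee(\gamma+\varepsilon/2+e)\le T_{j+1}+(e-\varepsilon/2)^+.\qedhere\]
\end{proof}

\subsection{The infinite case with lattice service times}

Throughout this subsection we are in the infinite case, and $\sigma$ has span $\alpha$. Modulo $\alpha$, the position of a server changes only through idle time.

A state \emph{occupies} a track $C$ if one of its positions belongs to $C$. \emph{An occupied track stays occupied.} Indeed, let $u\in C$ be a position at step $n$. If $u=T_n$, then customer $n$ is served, and $T_n+\sigma_n\in C$ becomes a position. If $u>T_n$, then $u$ is kept or is replaced by $u+\sigma_n$. In all cases we obtain a point of $C$ above $T_n$. It is an arrival epoch, so the operation $\vee\,T_{n+1}$ does not move it.

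We first locate the gaps of the arrival process that will be used to make servers idle.

\begin{lemma}\label{lem:gaps}
Almost surely, for every $y\in\R$ and all small enough $c\in(0,\alpha/4)$, the following set is regular:
\[\Gamma_{y,c}=\begin{cases}
\{\gamma\in y+\alpha\Z:\ \cT\cap[\gamma-c,\gamma+c]=\{\gamma\}\}&\text{if $y+\alpha\Z$ is a track,}\\
\{\gamma\in y+\alpha\Z:\ \cT\cap[\gamma-c,\gamma+c]=\emptyset\}&\text{otherwise.}
\end{cases}\]
\end{lemma}

\begin{proof}
Consider the time-stationary version of the arrival process. For each bounded open interval $J$ with rational ends, the numbers of points in $J+i\alpha$, $i\in\N$, form a stationary sequence. By Birkhoff's theorem, the value taken at $i=0$ a.s.\ recurs with positive frequency. By the Palm inversion formula, a.s.\ some translate of $\cT$ has this property for all such $J$. The conclusion of the lemma is translation invariant, so we may argue with this translate.

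Given $y$, pick $y'\in y+\alpha\Z$, with $y'\notin\cT$ if $y+\alpha\Z$ is not a track. Choose $J\ni y'$ containing no arrival epoch other than possibly $y'$. Any $c\in(0,\alpha/4)$ with $[y'-c,y'+c]\subset J$ then works.
\end{proof}

Call a non-empty open interval $I$ \emph{free} for a set of states if none of their positions lies in $I+\alpha\Z$. Free intervals can be created anywhere:
\begin{itemize}
\item[(F)] \emph{Given a bounded set of states and a non-empty open interval $J$, there is a plan after which $J$ contains a free interval.}
\end{itemize}
To see this, starting from step $k$, choose $n$ such that $T_n$ exceeds all positions. Impose $D_i<\delta$ for $k\le i<n$, where $(n-k)\delta$ is less than the length of $J$ and less than $\alpha$. By Lemma \ref{lem:short}(i), the positions at step $n$ lie in a finite union of closed intervals of total length at most $(n-k)\delta$. This union cannot cover $J$ modulo $\alpha$.

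The next lemma is the only place where non-simple plans are introduced.

\begin{lemma}\label{lem:round}
Let $y,c$ be as in Lemma \ref{lem:gaps}, and let $I\subset(y-c,y)$ be free for a bounded set $\cX$ of states. There exist a plan, a point $\gamma\in\Gamma_{y,c}$ and a point $s\in I+(\gamma-y)$ with the following properties.
\begin{itemize}
\item[(i)] The plan ends by rejecting the last customer $j$ who arrives before $\gamma-c$. At step $j$, all positions of all trajectories from $\cX$ lie in $(s,s+\alpha)$.
\item[(ii)] Each customer is accepted, or is rejected, or has her deadline confined to an interval that is contained in $I+\alpha\Z$ and is free at that step.
\end{itemize}
\end{lemma}

\begin{proof}
Let $G$ be the set of $i\in\N$ such that $i\alpha$ is a sum, possibly empty, of elements of $A_0$. Since $\alpha$ is the span, $G$ contains all integers from some $i_0$ on. Take $R$ from Lemma \ref{lem:backlog} for $\cX$ and $\Gamma_{y,c}$. Set $K=R+(i_0+1)\alpha$ and $i_1=\lceil(K+R)/\alpha\rceil$. For each $i\in G$ with $1\le i\le i_1$, choose $a_i\in A_0$ such that $i-a_i/\alpha\in G$. Apply Lemma \ref{lem:backlog} with this $K$ and a request $r=(\{a_i\},\eta,Si_1)$, where $\eta<\alpha$, to obtain $n$ and $\gamma$. As $\eta<\alpha$, selected customers have exactly the prescribed service times.

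Modulo $\alpha$, each position at step $n$ is either an initial position or one of finitely many arrival epochs. So some interval $I'\subset I$ is free at step $n$, and it stays free as long as no server idles. Pick $s\in I'+(\gamma-y)$, and define the cells
\[Q_i=(s-i\alpha,\ s-i\alpha+\alpha).\]
By the choice of $K$ and $i_1$, all positions at step $n$ lie in cells $Q_i$ with $i_0\le i\le i_1$. In particular, their indices belong to $G$.

Let $i$ be the largest index such that $Q_i$ contains a position of some trajectory, and suppose that $i\ge1$. Select $S$ customers with service time $a_i$. Confine their deadlines to a small interval of $I'+\alpha\Z$ around the right end of $Q_i$. This is possible because that end exceeds $U_n^r+1$. In each trajectory, such a customer is served exactly when $Q_i$ contains a position, and she then moves one position from $Q_i$ to $Q_{i-a_i/\alpha}$. After these $S$ customers, $Q_i$ contains no position of any trajectory, and all indices still belong to $G$.

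After at most $i_1$ repetitions, all positions lie in $Q_0$. This happens by time $U_n^r<\gamma-c$. Since $s>\gamma-c$, we can then reject all remaining customers who arrive before $\gamma-c$.
\end{proof}

If $y+\alpha\Z$ is not a track, then $T_{j+1}>\gamma+c$. If it is a track, then $T_{j+1}=\gamma$ and $T_{j+2}>\gamma+c$, and we append the interval $[0,1)$ for customer $j+1$. In both cases the plan now ends at the first arrival after $\gamma+c$. We call it a \emph{round} at $y$ based on $I$.

\begin{proposition}\label{prop:lattice}
For almost every environment the following holds. Let $O$ be a set of $m\wedge S$ tracks, and let $\cX$ be a bounded set of states at some step, each of which occupies all tracks of $O$. Then some plan merges $\cX$.
\end{proposition}

\begin{proof}
Suppose first that $m>S$. Every state, at every later step, has exactly one position on each track of $O$. So every open interval contains a free one, and we can apply Lemma \ref{lem:round}. Each track has at most one point in $(s,s+\alpha)$, so all states agree at step $j$.

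Now let $m\le S$, so that every state occupies every track. For $t\in\R$, let $\lceil u\rceil_t$ be the least element of $t+\alpha\Z$ that is at least $u$, and apply this rounding to vectors coordinate by coordinate. Call a set of states \emph{coherent at $t$} if $\lceil x\rceil_t$ is the same for all its members. This depends only on $t$ modulo $\alpha$. Since $u=\min_t\lceil u\rceil_t$, a set that is coherent at every $t$ has a single element. We use two facts.

\smallskip

\emph{Fact 1. After a round at $y$, the set of states is coherent at every $t\in[s,\gamma+c]$.}

Let $T>\gamma+c$ be the arrival epoch at which the round ends. For $u<s+\alpha$ we have $\lceil u\rceil_t\le t+\alpha\le\lceil T\rceil_t$, so $\lceil u\vee T\rceil_t=\lceil T\rceil_t$. If $y+\alpha\Z$ is not a track, all final positions have this form $u\vee T$. If it is a track, every state occupies it, so $\gamma$ is a position at step $j$. Customer $j+1$ is then served at once in every trajectory. One final position is $(\gamma+\sigma_{j+1})\vee T$, and the others have the form $u\vee T$ with $u<s+\alpha$. This proves Fact 1.

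\smallskip

\emph{Fact 2. Suppose that the set is coherent on a non-empty open interval $J\subset(y-c,y)$. Then $J$ contains a free interval $I$, and a round at $y$ based on $I$ preserves coherence at every point where it held.}

As a function of $t\in J$, the rounding $\lceil u\rceil_t$ determines whether $u\in J+\alpha\Z$, and if so it determines $u$. So all states have the same finitely many positions in $J+\alpha\Z$, and $I$ exists. Next, since $\sigma_n\in\alpha\N$,
\[\lceil\Psi^b_n(x)\rceil_t=\overline{\lceil x\rceil_t+b\sigma_n\mathbf e_1}\vee\lceil T_{n+1}\rceil_t .\]
Hence a step at which all trajectories take the same decision preserves coherence. By induction, every step of the round is of this kind. This is clear for accepted and rejected customers, and was seen above for customer $j+1$. For the other customers, Lemma \ref{lem:round}(ii) shows that the decision does not depend on the choice of the deadline $d$. It does not depend on the state either, because the set is coherent at $d$, and $x(1)\le d$ is equivalent to $\lceil x(1)\rceil_d\le d$. This proves Fact 2.

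\smallskip

By (F) and Fact 1, some plan makes the set coherent on a non-empty interval $(u,v_0)$. Let $v^*$ be the supremum of the $v$ such that some continuation of this plan gives coherence on $(u,v)$. Suppose that $v^*<\infty$. Take $y=v^*$, and $c$ as in Lemma \ref{lem:gaps}. Choose a continuation with $v>u\vee(y-c)$, and let $J=(u\vee(y-c),v)$. By Facts 1 and 2, one more round gives coherence on $(u,y+c)$, a contradiction. So $v^*=\infty$. Some plan therefore gives coherence on an interval longer than $\alpha$, hence everywhere.
\end{proof}

It remains to show that trajectories occupy as many tracks as they can.

\begin{proposition}\label{prop:occupy}
Under \HH, almost surely every trajectory eventually occupies $m\wedge S$ tracks.
\end{proposition}

\begin{proof}
We may assume $m\ge1$. Fix a rational $c_0>0$. By compactness of $\R/\alpha\Z$, there are finitely many pairs $(y_i,c_i)$ as in Lemma \ref{lem:gaps}, with $c_i<c_0$, such that the sets $(y_i-c_i/4,y_i+c_i/4)+\alpha\Z$ cover $\R$. We include a point of each track among the $y_i$. Starting from $\cK$, for each $i$ in turn, use (F) to create a free interval in $(y_i-c_i,y_i-c_i/2)$, and perform a round at $y_i$ based on it. Let $c'$ be a rational with $0<c'<\min_ic_i/4$.

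Consider a trajectory whose total idle time during this plan is less than $c'$. Take a server whose initial position is within $c_i/4$ of $y_i+\alpha\Z$. At step $j$ of the $i$-th round, its position lies in $(\gamma-c_i/2,\gamma+c_i/2)$. Unless it receives a customer arriving at $\gamma$, it then idles for more than $c_i/2>c'$. Consequently:
\begin{enumerate}
\item every initial position is within $c_0$ of a track;
\item no two servers start within $c'$ of the same track;
\item if $C$ is a track and the position of some server stays in $C+(-c',0]$ throughout the plan, then $C$ is occupied at the end.
\end{enumerate}
The third statement holds because, in the round at $C$, that position equals $\gamma$ at step $j+1$.

There are countably many values of $c'$. So Lemma \ref{lem:plan} gives, for each $c_0$, a deterministic $c'>0$ and a.s.\ infinitely many starting steps $n>0$ with the following property: statements 1--3, shifted to step $n$, hold for every trajectory in $\cB_n$ whose idle time during the plan is less than $c'$.

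\smallskip

Now take any trajectory. If it eventually occupies all $m$ tracks, there is nothing to prove. Suppose that it never occupies some track $C$. An idle stretch $(u,T_{n+1}]$, where $u\ge T_n$, contains no point of $C$, since such a point would be $T_{n+1}$ and $C$ would become occupied. Modulo $\alpha$, the idle stretches of one server join into a single arc. So their total length is at most $\alpha$.

It follows that the idle time after step $n$ tends to $0$, and that the position of each server converges from below modulo $\alpha$. By statement 1, applied for every $c_0$, each limit lies on a track. By statement 2, these $S$ tracks are distinct. By statement 3, each of them is eventually occupied.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:weak}]
In the finite case we have $m\le S$ and $\E\sigma\le S\,\E\tau$, and Proposition \ref{prop:finite} gives all the conclusions of Theorem \ref{thm:main} under \HO. This covers every input with $\E\sigma<S\,\E\tau$.

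In the infinite case with $\sigma$ non-lattice, take for $\cY_n$ the set of all states at step $n$. Proposition \ref{prop:nonlattice} and Lemma \ref{lem:renov} give, under \HO, a solution $W$ satisfying (i)--(iii). The plan ends in the empty state, so Lemma \ref{lem:plan} also gives (iv).

Consider the infinite case with $\sigma$ lattice, under \HH. For a set $O$ of $m\wedge S$ tracks, let $\cY_n^O$ be the set of states at step $n$ that occupy all tracks of $O$. A trajectory that enters these sets stays in them. The set $\cY_n^O\cap\cB_n$ is not empty. Indeed, if $T_i$ is the last point of a track before $T_n$, then its next point satisfies $T_n\le T_i+\alpha\le T_i+\sigma_i\le Z_n$. So we may put one server at this point for each track of $O$, and the remaining servers at $T_n$.

Applying Proposition \ref{prop:lattice} to each $O$ in turn gives a single plan that merges each of the sets $\cY_0^O\cap\cK$. Lemma \ref{lem:renov} then provides trajectories $X^O$, and we set $W^O=X_0^O$. The uniqueness in that lemma gives
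\[\varphi[\omega](W^O[\omega])=W^{O-\tau}[\theta\omega].\]
By Proposition \ref{prop:occupy} and Lemma \ref{lem:renov}(iii), every trajectory eventually agrees with some $X^O$.

For a weak solution, the number of occupied tracks is stationary, non-decreasing and eventually equal to $m\wedge S$. So it equals $m\wedge S$ at every step, and the set $O$ of occupied tracks never changes. By Lemma \ref{lem:renov}(i), the weak solution equals $W^O$, and $O\circ\theta=O-\tau$. Conversely, any such $O$ gives a weak solution. The map $O\mapsto O-\tau$ is a bijection between the possible choices for $\omega$ and for $\theta\omega$, so the uniform choice defines a stationary extension.

If $m\le S$, there is only one set $O$, and we obtain the conclusions of Theorem \ref{thm:main}. For $m=0$, the strong backward coupling comes from Lemma \ref{lem:renov}(ii).

If $m>S$, we obtain Theorem \ref{thm:weak}, and it remains to see that there cannot be exactly one solution on $\mathscr Q$. Let $W^O$ be a solution. Let $O^+$ be obtained from $O$ by replacing each track with the next track to its right. Then $O^+\circ\theta=O^+-\tau$, and $O^+\ne O$ because $0<S<m$. So $W^{O^+}$ is a second solution.
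\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:GI}]
We may assume that $\sigma$ is lattice. If $\tau$ is constant, then $m=\alpha/\tau$ when this number is an integer, and $m=0$ otherwise. So it is enough to show that $m\ge1$ forces $\tau$ to be constant.

If $m\ge1$, then $\pr{\alpha\N\subset\cT}>0$, and the renewal property gives $\pr{\alpha\in\cT}=1$. On the event $\{T_n=\alpha,\ \tau_n>\tau_{n-1}\}$, exchanging $\tau_{n-1}$ and $\tau_n$ produces a path that misses $\alpha$. This event is therefore null, and by exchangeability so is $\{T_n=\alpha,\ \tau_n>\tau_0\}$. Since $\tau_n$ is independent of $(T_n,\tau_0)$, the variable $\tau_0$ equals its essential supremum a.s.\ on $\{T_n=\alpha\}$. The union of these events over $n\ge1$ is almost sure, so $\tau$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The whole input is ergodic, being the product of an ergodic sequence and an IID one. So (a) implies (b) by Theorem \ref{thm:main}. For the converse, we give a counterexample for each way in which (a) can fail.

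Suppose that $D\le d$ a.s., where $d>0$. Let $\tau=3d$, and let the $\sigma_n$ be IID and uniform on $(3Sd+d,3Sd+2d)$. If customer $n$ is served, she finishes in $(T_{n+S}+d,T_{n+S+1})$. Her server is thus unavailable to the next $S$ customers, and free for the one after them. In a stationary regime, a customer is therefore lost exactly when her $S$ predecessors are served, and the lost customers form one residue class modulo $S+1$. For a solution on $\mathscr Q$, the event that customer $0$ is lost would be $\theta^{S+1}$-invariant and have probability $1/(S+1)$. This is impossible for IID input, so there is no solution.

Suppose that $D\ge d>0$ a.s. Let $\tau=d/S$, and let the $\sigma_n$ be IID and uniform on two values $a,a'>d$, with $a,a',\tau$ linearly independent over $\mathbb Q$. Start from the empty state at step $0$. We claim that no server idles at a step $n\ge S$.

Suppose that one does. Any served customer among $n-S+1,\dots,n$ leaves her server at a position above $T_{n+1}$, so the idling server received none of them. Its position was then below all their deadlines, so all $S$ of them were served. Each went to a server with the lowest position, so they went to $S$ different servers. There are only $S-1$ other servers, which proves the claim.

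Let $w_n$ be the sum of the coordinates of $W^{[\mathbf 0]}_n$. It belongs to the countable set $a\Z+a'\Z+\tau\Z$. For $n\ge S$ and $k\ge1$, the claim gives $w_{n+k}-w_n\in a\Z+a'\Z-kS\tau$, so $w_{n+k}\ne w_n$. If $\{W_n^{[\mathbf 0]}\}$ coupled with a solution, the corresponding stationary sequence of sums would take countably many values and would eventually never repeat one. This contradicts Poincar\'e's recurrence theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBH} F. Baccelli, P. Boyer and G. H\'ebuterne, Single-server queues with impatient customers, \emph{Adv. Appl. Probab.} 16 (1984), 887--905.

\bibitem{BB} F. Baccelli and P. Br\'emaud, \emph{Elements of Queueing Theory}, 2nd ed., Springer, 2002.

\bibitem{BH} F. Baccelli and G. H\'ebuterne, On queues with impatient customers, in \emph{Performance '81}, North-Holland, 1981, 159--179.

\bibitem{Bor} A. A. Borovkov, \emph{Asymptotic Methods in Queuing Theory}, Wiley, 1984.

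\bibitem{BF} A. A. Borovkov and S. G. Foss, Stochastically recursive sequences and their generalizations, \emph{Siberian Adv. Math.} 2 (1992), 16--81.

\bibitem{BFL} A. Brandt, P. Franken and B. Lisek, \emph{Stationary Stochastic Models}, Wiley, 1990.

\bibitem{KR} W. Kang and K. Ramanan, Asymptotic approximations for stationary distributions of many-server queues with abandonment, \emph{Ann. Appl. Probab.} 22 (2012), 477--521.

\bibitem{KW} J. Kiefer and J. Wolfowitz, On the theory of queues with many servers, \emph{Trans. Amer. Math. Soc.} 78 (1955), 1--18.

\bibitem{Lis} B. Lisek, A method for solving a class of recursive stochastic equations, \emph{Z. Wahrsch. Verw. Gebiete} 60 (1982), 151--161.

\bibitem{LW} Y. Liu and W. Whitt, Nearly periodic behavior in the overloaded $G/D/s+GI$ queue, \emph{Stoch. Syst.} 1 (2011), 340--410.

\bibitem{LR1} A. Lovas and M. R\'asonyi, Markov chains in random environment with applications in queueing theory and machine learning, arXiv:1911.04377.

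\bibitem{LR2} A. Lovas and M. R\'asonyi, Ergodic theorems for queuing systems with dependent inter-arrival times, arXiv:2004.01475.

\bibitem{Loy} R. M. Loynes, The stability of a queue with non-independent inter-arrival and service times, \emph{Proc. Cambridge Philos. Soc.} 58 (1962), 497--520.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{M08} P. Moyal, Construction of a stationary FIFO queue with impatient customers, arXiv:0802.2495.

\bibitem{M15} P. Moyal, A generalized backward scheme for solving nonmonotonic stochastic recursions, \emph{Ann. Appl. Probab.} 25 (2015), 582--599.

\bibitem{M17} P. Moyal, Coupling in the queue with impatience: case of several servers, arXiv:1711.02931.

\end{thebibliography}

\end{document}
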